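\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Dp}{D_\varphi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
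\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Bregman Proximal Gradient Methods without Symmetry]{On the Sharp Linear Rate of Bregman Proximal Gradient Methods without Symmetry, with Applications to Kullback--Leibler Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chirinos-Rodr\'iguez, Daniele, F\'evotte and Soubies proved that the Bregman Proximal Gradient Method with step-size $\tau$ converges linearly under Restricted Relative Strong Convexity with constant $\mu$, provided the Bregman divergence has a positive symmetry coefficient $\alpha$. Their convergence factor is $1/(1+\alpha\tau\mu)$. We obtain a factor that is strictly smaller for every $\alpha\in[0,1]$ and that is at most $(1-\tau\mu)^{1/(d+1)}$ even when $\alpha=0$. Here $d$ is an effective dimension of the solution set. The proof follows the volume of a convex set that grows along the iterations. For every $d$, examples in $\R^{d+2}$ show that $(1-\tau\mu)^{1/(d+1)}$ is the best factor valid for all kernels. Problems with a unique solution and Kullback--Leibler regression problems have $d=0$. For them the factor is $1-\tau\mu$, as under global relative strong convexity.
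\end{abstract}

\maketitle

\section{Introduction}
Estimation tasks in imaging, statistics and signal processing often balance a smooth data term against a regularizer under convex constraints. This leads to the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cC}\ J(\bx):=F(\bx)+R(\bx).
\end{equation}
Throughout, $F,R\colon\R^N\to(-\infty,\infty]$ are proper, convex and lower semicontinuous, $F$ is differentiable on $\inte(\dom F)$, and $\cC\subseteq\inte(\dom J)$ is closed and convex. The set $\cS$ of minimizers is supposed nonempty, and $\bar J$ is the minimal value.

\medskip
\paragraph{\textbf{Bregman Proximal Gradient Method (BPGM)}}
Let $\varphi$ be a Legendre function, called the kernel, and let $\Dp$ be its Bregman divergence. Starting from a point $\bx^0$ of $\cX:=\cC\cap\inte(\dom\varphi)$, the method of \cite{BBT,LFN,Teb} computes
\begin{equation}\label{eq:BPGM}\tag{BPGM}
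\bx^{k+1}=\argmin_{\bx\in\cC}\ \langle\nabla F(\bx^k),\bx\rangle+R(\bx)+\frac1\tau\Dp(\bx,\bx^k).
\end{equation}
If $F$ is $L$-smooth relative to $\varphi$, that is $D_F\le L\Dp$, then a step-size $\tau\le 1/L$ gives an $\mathcal O(1/k)$ rate as soon as $\cS$ meets $\dom\varphi$. If $F$ is also $\mu$-strongly convex relative to $\varphi$, that is $D_F\ge\mu\Dp$, the rate is linear with factor $1-\tau\mu$ \cite{LFN,Teb}. This factor is the same for all kernels. However, the hypothesis excludes every problem with more than one solution.

\medskip
\paragraph{\textbf{Restricted strong convexity and symmetry}}
For the Euclidean kernel, strong convexity is only needed between a point and its projection onto $\cS$ \cite{LY,NNG}. Chirinos-Rodr\'iguez, Daniele, F\'evotte and Soubies \cite{CDFS} introduced a Bregman version of this condition, Restricted Relative Strong Convexity (RRSC). Their main result \cite[Theorem 2.4]{CDFS} bounds both $\Dp(\cS,\bx^{k+1})$ and $\tau(J(\bx^{k+1})-\bar J)$ by
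\begin{equation}\label{eq:old}
\Big(\frac{1}{1+\alpha_\cS(\varphi)\tau\mu}\Big)^k\Dp(\cS,\bx^0),
\end{equation}
where $\alpha_\cS(\varphi)\in[0,1]$ measures the symmetry of $\Dp$. The coefficient enters because RRSC bounds $J(\bx)-\bar J$ from below by a divergence $\Dp(\bx,\bz)$ with $\bz\in\cS$, whereas the algorithm controls $\Dp(\bz,\bx)$. On the orthant it vanishes for the Burg and Boltzmann--Shannon entropies, and \eqref{eq:old} then gives no decay. In \cite{CDFS}, the coefficient and the slower factor are presented as the cost of weakening relative strong convexity. We determine how much of this cost is unavoidable.

\medskip
\paragraph{\textbf{Contributions and outline}}
Section~\ref{sec:BPGM} contains our main result, Theorem~\ref{thm:main}. It involves an integer $d\le\dim\cS$ and gives a convergence factor $q$ with
\[
q\le(1-\tau\mu)^{1/(d+1)}\qquad\text{and}\qquad q<\frac1{1+\alpha_\cS(\varphi)\tau\mu}.
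\]
If $d=0$, then $q=1-\tau\mu$ and the constant in front is that of \eqref{eq:old}. If $d\ge1$, the constant may be larger. It is finite, and the iterates converge, whenever $\cS$ is bounded, or $\dom\varphi^*$ is open, or $\alpha_\cS(\varphi)>0$. In particular, every problem covered by \cite[Theorem 2.4]{CDFS} is covered here, with a smaller factor. We then extend the result to backtracking and to a nonsmooth form of RRSC, the latter being a question raised in \cite[Remark 2.5(a)]{CDFS}. Theorem~\ref{thm:sharp} shows that, over all kernels, the factor $(1-\tau\mu)^{1/(d+1)}$ is optimal for each $d$, and that the constant has to change when $d\ge1$. Section~\ref{sec:KL} treats Kullback--Leibler (KL) regression, where $d=0$. Two proofs are postponed to Appendix~\ref{app}.

\medskip
\paragraph{\textbf{Notation and definitions}}
The norm $\|\cdot\|$ is Euclidean, $t_+:=\max\{t,0\}$, $\iota_\cC$ is the indicator function of $\cC$, and $\varphi^*$ is the conjugate of $\varphi$. A proper lower semicontinuous convex function $\varphi$ is \emph{Legendre} if it is differentiable and strictly convex on $\inte(\dom\varphi)\ne\emptyset$ and $\|\nabla\varphi\|\to\infty$ at each boundary point of this set. In that case $\nabla\varphi$ is a homeomorphism from $\inte(\dom\varphi)$ onto $\inte(\dom\varphi^*)$ \cite[Theorem 26.5]{Roc}. For $f$ differentiable at $\bx$, we put
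\[
D_f(\bz,\bx):=f(\bz)-f(\bx)-\langle\nabla f(\bx),\bz-\bx\rangle .
\]
We write $\Dp(\cS,\bx):=\inf_{\bz\in\cS}\Dp(\bz,\bx)$, which is the quantity denoted by $\Dp(\bar\bx_\varphi,\bx)$ in \cite{CDFS}. Finally, $\bar\bx$ always denotes the \emph{Euclidean} projection of $\bx$ onto $\cS$.

\section{The Bregman Proximal Gradient Method without Symmetry}\label{sec:BPGM}
We begin with the two notions of \cite[Definitions 2.1 and 2.2]{CDFS}. We impose them at feasible points only, which makes them easier to satisfy.

\begin{definition}[RRSC and restricted symmetry coefficient]\label{def:RRSC}
The function $F$ satisfies RRSC with constant $\mu>0$ if, for every $\bx\in\cX$, we have $\bar\bx\in\cX$ and
\begin{equation}\label{eq:RRSC}\tag{RRSC}
\langle\nabla F(\bx)-\nabla F(\bar\bx),\bx-\bar\bx\rangle\ge\mu\langle\nabla\varphi(\bx)-\nabla\varphi(\bar\bx),\bx-\bar\bx\rangle .
\end{equation}
The coefficient $\alpha_\cS(\varphi)$ is the largest $\alpha\in[0,1]$ such that $\Dp(\bx,\bz)\ge\alpha\Dp(\bz,\bx)$ for all $\bx\in\cX$ and $\bz\in\cS\cap\cX$.
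\end{definition}

Our rate depends on the dimension of $\cS$, once the directions along which $F$ has constant slope are discarded.

\begin{definition}[Effective dimension]\label{def:d}
Let $\Pi$ be the orthogonal projection onto the linear span of $\{\nabla F(\bx)-\nabla F(\bx')\mid\bx,\bx'\in\cC\}$. The \emph{effective dimension} of $\cS$ is $d:=\dim\Pi(\cS)$.
\end{definition}

Clearly $d\le\dim\cS$. The convex functions $F$ and $R$ have a constant sum on $\cS$, so both are affine on $\cS$. Suppose now that $F=G(\bA\cdot)$, with $G$ differentiable and strictly convex. Then $\bA$ is constant on $\cS$, and all gradients of $F$ are orthogonal to $\ker\bA$. Hence $d=0$, whatever the rank of $\bA$.

\begin{assumption}\label{ass}
The kernel $\varphi$ is Legendre, and the following hold.
\begin{enumerate}
\item $\cS\cap\inte(\dom\varphi)\neq\emptyset$.
\item For $\bx^k\in\cX$ and $\tau\in(0,1/L]$, the problem in \eqref{eq:BPGM} has a unique solution, which lies in $\cX$.
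\item $D_F(\bx,\bx')\le L\Dp(\bx,\bx')$ for all $\bx,\bx'\in\cX$.
\item $F$ satisfies RRSC with a constant $\mu\in(0,L]$.
\end{enumerate}
\end{assumption}

These requirements are among those of \cite[Assumption 2.1]{CDFS}, from which we drop $\alpha_\cS(\varphi)>0$. The inequality $\mu\le L$ is no restriction, since it follows from (3) unless $\cX\subseteq\cS$.

The first lemma is the usual descent inequality \cite[Lemma 5]{BBT}, in which we retain two nonnegative terms.

\begin{lemma}\label{lem:descent}
Let $\bx^k,\bx^{k+1}\in\cX$ be related by \eqref{eq:BPGM}, and suppose that $\tau D_F(\bx^{k+1},\bx^k)\le\Dp(\bx^{k+1},\bx^k)$. Then
\[
\bs^{k+1}:=\tau^{-1}\big(\nabla\varphi(\bx^k)-\nabla\varphi(\bx^{k+1})\big)-\nabla F(\bx^k)\in\partial(R+\iota_\cC)(\bx^{k+1}),
\]
so that $r_{k+1}(\bz):=R(\bz)-R(\bx^{k+1})-\langle\bs^{k+1},\bz-\bx^{k+1}\rangle$ is nonnegative on $\cC$. Moreover, for all $\bz\in\cC\cap\dom\varphi$,
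\begin{equation}\label{eq:descent}
\Dp(\bz,\bx^{k+1})+\tau\big(J(\bx^{k+1})-J(\bz)+r_{k+1}(\bz)\big)\le\Dp(\bz,\bx^k)-\tau D_F(\bz,\bx^k).
\end{equation}
\end{lemma}

\begin{proof}
The inclusion is the optimality condition of \eqref{eq:BPGM}. By the three points identity \cite{CT},
\begin{align*}
\Dp(\bz,\bx^k)-\Dp(\bz,\bx^{k+1})&=\Dp(\bx^{k+1},\bx^k)+\tau\langle\nabla F(\bx^k)+\bs^{k+1},\bx^{k+1}-\bz\rangle\\
&\ge\tau D_F(\bx^{k+1},\bx^k)+\tau\langle\nabla F(\bx^k)+\bs^{k+1},\bx^{k+1}-\bz\rangle\\
&=\tau\big(J(\bx^{k+1})-J(\bz)+D_F(\bz,\bx^k)+r_{k+1}(\bz)\big).\qedhere
\end{align*}
\end{proof}

We next record two consequences of RRSC. The second one is already in the proof of \cite[Lemma 2.3]{CDFS}. The first one has the arguments of $\Dp$ in the order required by \eqref{eq:descent}.

\begin{lemma}\label{lem:rrsc}
Under Assumption~\ref{ass}, every $\bx\in\cX$ satisfies
\begin{align}
D_F(\bar\bx,\bx)+J(\bx)-\bar J&\ge\mu\Big(\Dp(\bar\bx,\bx)+\frac{J(\bx)-\bar J}{L}\Big),\label{eq:anchor}\\
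J(\bx)-\bar J&\ge\mu\Dp(\bx,\bar\bx).\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
By optimality of $\bar\bx$, the number
\[
e:=J(\bx)-\bar J-D_F(\bx,\bar\bx)=\langle\nabla F(\bar\bx),\bx-\bar\bx\rangle+R(\bx)-R(\bar\bx)
\]
is nonnegative. From \eqref{eq:RRSC} and relative smoothness,
\[
D_F(\bar\bx,\bx)+D_F(\bx,\bar\bx)\ge\mu\Dp(\bar\bx,\bx)+\mu\Dp(\bx,\bar\bx)\ge\mu\Dp(\bar\bx,\bx)+\frac\mu LD_F(\bx,\bar\bx).
\]
Adding $e\ge(\mu/L)e$ gives \eqref{eq:anchor}. Next, each point $\bar\bx+t(\bx-\bar\bx)$ with $t\in(0,1]$ lies in $\cX$ and projects onto $\bar\bx$. Write \eqref{eq:RRSC} at this point, divide by $t$ and integrate over $t$. The result is $D_F(\bx,\bar\bx)\ge\mu\Dp(\bx,\bar\bx)$, which implies \eqref{eq:growth}.
\end{proof}

Consider the function $\bz\mapsto\Dp(\bz,\bx^k)+\tau(J(\bx^k)-\bar J)$ on $\cS$. By \eqref{eq:descent} and \eqref{eq:anchor}, one iteration multiplies its value at $\bar\bx^k$ by at most $1-\tau\mu$. The difficulty is that $\bar\bx^k$ moves with $k$ and need not be close to minimizing this function. We will use the fact that the decrease in \eqref{eq:descent} is an \emph{affine} function of $\bz\in\cS$. The following lemma turns an affine decrease, measured at an arbitrary point, into a gain of volume.

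\begin{lemma}[Volume growth]\label{lem:volume}
Let $\Omega$ be a polytope of dimension at most $d$. Let $h_0,\dots,h_k\colon\Omega\to[0,\infty)$ be convex and $\ell_0,\dots,\ell_{k-1}\colon\Omega\to[0,\infty)$ be affine, with $h_{j+1}\le h_j-\ell_j$ for all $j<k$. Let $p_0,\dots,p_{k-1}\in\Omega$. If $\inf h_k>0$, then
\begin{equation}\label{eq:volume}
\Big(\frac{\inf h_k}{\sup h_0}\Big)^{d+1}\le\prod_{j=0}^{k-1}\Big(1-\frac{\ell_j(p_j)}{h_j(p_j)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $h_0\ge\dots\ge h_k$, so the ratio on the left is at most $1$. We may therefore assume that $\dim\Omega=d$, and identify the affine hull of $\Omega$ with $\R^d$ (a point of measure one if $d=0$). On the convex cone $\cK:=\{(t\omega,t)\mid\omega\in\Omega,\ t>0\}\subset\R^{d+1}$, define
\[
H_j(t\omega,t):=t\,h_j(\omega),\qquad\Lambda_j(t\omega,t):=t\,\ell_j(\omega).
\]
The function $H_j$ is convex and positively homogeneous, hence subadditive, and $\Lambda_j$ is the restriction of a linear form. The change of variables $(\omega,t)\mapsto(t\omega,t)$ has Jacobian $t^d$. Thus the convex set $B_j:=\{y\in\cK\mid H_j(y)\le1\}$ has volume
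\begin{equation}\label{eq:volB}
\vol B_j=\frac1{d+1}\int_\Omega h_j(\omega)^{-(d+1)}\,\mathrm d\omega .
\end{equation}
Put $v_j:=(p_j,1)/h_{j+1}(p_j)$, so that $H_{j+1}(v_j)=1$, and consider the linear map $T_jy:=y+\Lambda_j(y)v_j$. For $y\in\cK$ we have $\Lambda_j(y)\ge0$. Hence $T_jy\in\cK$ and
\[
H_{j+1}(T_jy)\le H_{j+1}(y)+\Lambda_j(y)\le H_j(y).
\]
This shows that $T_jB_j\subseteq B_{j+1}$. Consequently,
\[
\frac{\vol B_{j+1}}{\vol B_j}\ge\det T_j=1+\frac{\ell_j(p_j)}{h_{j+1}(p_j)}\ge\Big(1-\frac{\ell_j(p_j)}{h_j(p_j)}\Big)^{-1}.
\]
Multiply these inequalities, and note that $\vol B_k/\vol B_0\le(\sup h_0/\inf h_k)^{d+1}$ by \eqref{eq:volB}.
\end{proof}

Lemma~\ref{lem:volume} is enough to obtain the factor $(1-\tau\mu)^{1/(d+1)}$. To benefit also from symmetry when it is present, we introduce, for $0\le a<b\le1$, the number $q=q_d(a,b)\in[0,1)$ defined by
\begin{equation}\label{eq:q}
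\frac a{1-q}+\frac{b-a}{1-q^{d+1}}=1 .
\end{equation}
It exists and is unique because the left side increases from $b$ to $+\infty$ on $[0,1)$. From $1-q\le1-q^{d+1}\le(d+1)(1-q)$ we get
\begin{equation}\label{eq:qbounds}
q\le(1-b)^{1/(d+1)}\qquad\text{and}\qquad q\le1-a-\frac{b-a}{d+1}<1-a .
\end{equation}
The first inequality is an equality if $a=0$ or $d=0$.

\begin{lemma}\label{lem:rate}
Let $\Omega$, $h_j$, $\ell_j$ and $p_j$ be as in Lemma~\ref{lem:volume}, where $k\ge1$ and $\inf h_k$ may now vanish. Let $0\le a<b\le1$ and suppose that, for all $j<k$,
\[
\ell_j\ge a\,h_j(p_j)\ \text{ on }\Omega\qquad\text{and}\qquad\ell_j(p_j)\ge b\,h_j(p_j).
\]
Then $\inf h_k\le q_d(a,b)^k\sup h_0$.
\end{lemma}

\begin{proof}
Write $q:=q_d(a,b)$, $\eta:=\inf h_k$, $M:=\sup h_0$ and $c_j:=h_j(p_j)$. We may assume that $\eta>0$. Given $\theta\in(0,1)$, split $h_j$ into the constant $m_j$ and the convex function $g_j$ defined by
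\[
m_j:=\theta\eta+a\sum_{i=j}^{k-1}c_i,\qquad g_j:=h_j-m_j .
\]
Then $g_{j+1}\le g_j-(\ell_j-ac_j)$, where $\ell_j-ac_j$ is affine and nonnegative. Also $\inf g_k=(1-\theta)\eta>0$, so every $g_j$ is positive. Hence $0<m_0<M$ and $t_j:=m_j/c_j\in(0,1)$. Since $g_j(p_j)=(1-t_j)c_j$,
\[
0<\frac{m_{j+1}}{m_j}=1-\frac a{t_j},\qquad 0<1-\frac{\ell_j(p_j)-ac_j}{g_j(p_j)}\le1-\frac{b-a}{1-t_j}.
\]
Both right-hand sides are concave in $t_j$. Let $t(\theta)$ be the average of $t_0,\dots,t_{k-1}$, a continuous function of $\theta$. We multiply the first relation over $j$, and we insert the second one in Lemma~\ref{lem:volume} applied to $(g_j)$. By the arithmetic--geometric mean and Jensen inequalities,
\[
\theta\eta\le\Big(1-\frac a{t(\theta)}\Big)^km_0,\qquad(1-\theta)\eta\le\Big(1-\frac{b-a}{1-t(\theta)}\Big)^{k/(d+1)}(M-m_0).
\]
Set $t^*:=a/(1-q)$, so that $1-t^*=(b-a)/(1-q^{d+1})$ by \eqref{eq:q}. It follows that
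\[
\theta\eta\le q^km_0\ \text{ if }t(\theta)\le t^*,\qquad(1-\theta)\eta\le q^k(M-m_0)\ \text{ if }t(\theta)\ge t^*.
\]
If $t(\theta)=t^*$ for some $\theta$, we add the two inequalities. Otherwise, by continuity, the same case occurs for all $\theta\in(0,1)$, and we let $\theta\to1$ in the first case and $\theta\to0$ in the second. Each time we obtain $\eta\le q^kM$.
\end{proof}

The last ingredient is the convergence of the iterates, which does not require RRSC. In cases (a) and (b) below the argument is the classical one \cite{BB,BBT}. Case (c) shows that the further assumptions contemplated in \cite[Remark 2.5(b)]{CDFS} are not needed. The proof is in Appendix~\ref{app:iterates}.

\begin{lemma}\label{lem:iterates}
Let items (1)--(3) of Assumption~\ref{ass} hold and let $\tau\in(0,1/L]$. Suppose that (a) $\cS$ is bounded, or (b) $\dom\varphi^*$ is open, or (c) $\alpha_\cS(\varphi)>0$. Then the iterates of \eqref{eq:BPGM} converge to a point $\bx^\infty\in\cS\cap\inte(\dom\varphi)$.
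\end{lemma}

Condition (b) holds for the Euclidean kernel and for the Boltzmann--Shannon and Burg entropies. We can now state the main result.

\begin{theorem}[Linear convergence of BPGM without symmetry]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $(\bx^k)$ be generated by \eqref{eq:BPGM} from $\bx^0\in\cX$ with $\tau\in(0,1/L]$. Take any $\alpha\in[0,\alpha_\cS(\varphi)]$, the value $0$ being allowed, and set
\[
q:=q_d\Big(\frac{\alpha\tau\mu}{1+\alpha\tau\mu},\,\tau\mu\Big),\qquad\Delta_k:=\max_{1\le j\le k}\Dp(\bar\bx^j,\bx^0).
\]
\begin{enumerate}
\item[(i)] We have $q\le(1-\tau\mu)^{1/(d+1)}$ and $q<1/(1+\alpha\tau\mu)$, and for all $k\ge1$,
\begin{equation}\label{eq:main}
\Dp(\cS,\bx^{k+1})+\tau\big(J(\bx^{k+1})-\bar J\big)\le q^k\Delta_k .
\end{equation}
\item[(ii)] If $d=0$, then for all $k\ge1$,
\begin{equation}\label{eq:main0}
\Dp(\cS,\bx^{k+1})+\tau\big(J(\bx^{k+1})-\bar J\big)\le(1-\tau\mu)^k\Dp(\cS,\bx^0).
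\end{equation}
\item[(iii)] If $\cS$ is bounded, or $\dom\varphi^*$ is open, or $\alpha_\cS(\varphi)>0$, then $\sup_k\Delta_k<\infty$ and $(\bx^k)$ converges to a solution of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a:=\alpha\tau\mu/(1+\alpha\tau\mu)$ and $b:=\tau\mu$. Then $0\le a<b\le1$, and the bounds on $q$ are given by \eqref{eq:qbounds}. For $\bz$ in the convex set $\cS_\varphi:=\cS\cap\dom\varphi$, define
\[
\delta_j:=\tau\big(J(\bx^j)-\bar J\big),\qquad V_j(\bz):=\Dp(\bz,\bx^j)+\delta_j,\qquad\ell_j(\bz):=\tau D_F(\bz,\bx^j)+\delta_j .
\]
Dropping $r_{j+1}$ from \eqref{eq:descent}, we find that on $\cS_\varphi$,
\begin{equation}\label{eq:V}
V_{j+1}\le V_j-\ell_j\qquad\text{and}\qquad V_1\le\Dp(\cdot,\bx^0).
\end{equation}
By \eqref{eq:growth}, $\delta_j\ge\alpha\tau\mu\Dp(\bar\bx^j,\bx^j)$, which is equivalent to $\delta_j\ge aV_j(\bar\bx^j)$. Together with \eqref{eq:anchor} and $\tau\le1/L$, this gives
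\begin{equation}\label{eq:ell}
\ell_j\ge aV_j(\bar\bx^j)\ \text{ on }\cS_\varphi\qquad\text{and}\qquad\ell_j(\bar\bx^j)\ge bV_j(\bar\bx^j).
\end{equation}

Since $F$ is affine on $\cS$, so is $\ell_j$. Moreover, if $\bz,\bz'\in\cS_\varphi$ and $\Pi\bz=\Pi\bz'$, then
\[
\ell_j(\bz)-\ell_j(\bz')=\tau\int_0^1\big\langle\nabla F(\bz'+t(\bz-\bz'))-\nabla F(\bx^j),\bz-\bz'\big\rangle\,\mathrm dt=0 .
\]
We may thus regard $\ell_j$ as a nonnegative affine function on $\Pi(\cS_\varphi)$. Let $p_j:=\Pi\bar\bx^j$, and let $\Omega\subseteq\Pi(\cS_\varphi)$ be the convex hull of $p_1,\dots,p_k$. It is a polytope of dimension at most $d$. On $\Omega$, the functions
\[
h_j(\omega):=\inf\{V_j(\bz)\mid\bz\in\cS_\varphi,\ \Pi\bz=\omega\}
\]
are finite, nonnegative and convex. They satisfy $h_{j+1}\le h_j-\ell_j$ by \eqref{eq:V}, and $h_j(p_j)\le V_j(\bar\bx^j)$. In view of \eqref{eq:ell}, Lemma~\ref{lem:rate} applies to $h_1,\dots,h_{k+1}$. Since a convex function on $\Omega$ attains its maximum at one of the $p_j$, we get
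\[
\Dp(\cS,\bx^{k+1})+\delta_{k+1}\le\inf_\Omega h_{k+1}\le q^k\max_{1\le j\le k}h_1(p_j).
\]
By \eqref{eq:V}, $h_1(p_j)\le\Dp(\bar\bx^j,\bx^0)$, which proves (i). If $d=0$, then $q=1-\tau\mu$ and $h_1(p_j)=\inf_{\cS_\varphi}V_1\le\Dp(\cS,\bx^0)$, which proves (ii).

In the situation of (iii), Lemma~\ref{lem:iterates} gives $\bx^j\to\bx^\infty\in\cS\cap\inte(\dom\varphi)$. Then $\bar\bx^j\to\bx^\infty$, so the finite numbers $\Dp(\bar\bx^j,\bx^0)$ converge and are bounded.
\end{proof}

\begin{remark}\label{rem:main}
We add three comments on Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] For $\alpha=0$, inequality \eqref{eq:growth} is not used, and \eqref{eq:RRSC} is needed only at the iterates $\bx^1,\dots,\bx^k$.
\item[(b)] If $\cS$ is a compact subset of $\inte(\dom\varphi)$, then $\Delta_k\le\max_{\bz\in\cS}\Dp(\bz,\bx^0)$, a bound that does not involve the trajectory. If $d\ge1$ and none of the conditions in (iii) holds, \eqref{eq:main} remains true, but we do not prove that $\Delta_k$ is bounded.
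\item[(c)] In the situation of (iii), suppose that $\varphi$ is $\sigma$-strongly convex near $\bx^\infty$. Let $\bz^k$ minimize $\Dp(\cdot,\bx^k)$ over $\cS$ \cite[Theorem 3.12]{BB}. By \eqref{eq:descent}, $\Dp(\bz^k,\bx^\infty)\le\Dp(\bz^k,\bx^k)\to0$, and so $\bz^k\to\bx^\infty$. For large $k$, the triangle inequality then gives $\|\bx^k-\bx^\infty\|^2\le(8/\sigma)\Dp(\cS,\bx^k)$. Hence the iterates themselves converge linearly.
\end{enumerate}
\end{remark}

The same argument applies when the curvature comes from a nondifferentiable $R$ or from the constraints. The suitable hypothesis is a Bregman form of the restricted secant inequality of \cite{ZY}.

\begin{corollary}[Nonsmooth form of RRSC]\label{cor:secant}
Replace item (4) of Assumption~\ref{ass} by the following: there is $\mu>0$ such that, for all $\bx\in\cX$,
\begin{equation}\label{eq:secant}
\langle\bg,\bx-\bar\bx\rangle\ge\mu\Dp(\bar\bx,\bx)\qquad\text{for all }\bg\in\partial(J+\iota_\cC)(\bx).
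\end{equation}
Then, for $\tau\in(0,1/L]$, inequality \eqref{eq:main} holds with $q=(1+\tau\mu)^{-1/(\dim\cS+1)}$, and Theorem~\ref{thm:main}(iii) is unchanged.
\end{corollary}

\begin{proof}
Note that \eqref{eq:secant} forces $\bar\bx\in\dom\varphi$. For $j\ge1$, let $\bg^j:=\nabla F(\bx^j)+\bs^j\in\partial(J+\iota_\cC)(\bx^j)$. With $\delta_j$ and $\cS_\varphi$ as above, redefine
\begin{align*}
V_j(\bz)&:=\Dp(\bz,\bx^j)+\delta_j+\tau r_j(\bz),\\
\ell_j(\bz)&:=\tau\langle\bg^j,\bx^j-\bz\rangle=\tau D_F(\bz,\bx^j)+\delta_j+\tau r_j(\bz)
\end{align*}
for $\bz\in\cS_\varphi$. Then \eqref{eq:V} follows from \eqref{eq:descent}, and \eqref{eq:secant} gives $V_j(\bar\bx^j)\le(1+1/(\tau\mu))\ell_j(\bar\bx^j)$. Apply Lemma~\ref{lem:rate} to $V_1,\dots,V_{k+1}$ on the convex hull of $\bar\bx^1,\dots,\bar\bx^k$, with $a=0$ and $b=\tau\mu/(1+\tau\mu)$. The proof of (iii) is the same as before.
\end{proof}

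Since $\mathbf 0\in\partial(J+\iota_\cC)(\bar\bx)$ and subdifferentials are monotone, \eqref{eq:secant} follows from RRSC for $F$. When $R$ is differentiable, it also follows from RRSC for $R$ or for $J$.

Knowledge of $L$ can be avoided by the backtracking rule of \cite[Corollary 2.6]{CDFS}.

\begin{corollary}[Backtracking]\label{cor:backtracking}
Let Assumption~\ref{ass} hold, and fix $\beta\in(0,1)$ and $\tau_{-1}>0$. At iteration $k$, use the first step-size $\tau_k$ among $\tau_{k-1},\beta\tau_{k-1},\beta^2\tau_{k-1},\dots$ for which $\bx^{k+1}$ exists in $\cX$ and $\tau_kD_F(\bx^{k+1},\bx^k)\le\Dp(\bx^{k+1},\bx^k)$. Then Lemma~\ref{lem:iterates} and Theorem~\ref{thm:main} hold with $\tau$ replaced by $\bar\tau:=\min\{\tau_{-1},\beta/L\}$.
\end{corollary}

\begin{proof}
Every trial value in $(0,1/L]$ is accepted, so $\bar\tau\le\tau_{k+1}\le\tau_k$. The proof of Lemma~\ref{lem:iterates} uses only \eqref{eq:descent} and a positive lower bound on the step-sizes. In the proof of Theorem~\ref{thm:main}, use $\tau_j$ in the definitions of $\delta_j$ and $\ell_j$. Then \eqref{eq:V} holds because $\tau_{j+1}\le\tau_j$. Inequalities \eqref{eq:ell} hold with $a$ and $b$ computed from $\bar\tau$, because $\bar\tau\le\min\{\tau_j,1/L\}$. The rest of the proof is unchanged.
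\end{proof}

The next theorem shows that the dependence on $d$ is a property of the algorithm. Its proof is in Appendix~\ref{app:sharp}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge0$ and $K\ge1$ be integers, $0<\mu<L$, $\tau\in(0,1/L]$ and $\varepsilon\in(0,1)$. Call $(F,\varphi,\bx^0)$ \emph{admissible} if Assumption~\ref{ass} holds with $\cC=\R^{d+2}$ and $R=0$, the kernel is strongly convex with a Lipschitz gradient on $\R^{d+2}$, and $\cS$ is a $d$-simplex of effective dimension $d$.
\begin{enumerate}
\item[(i)] If $d+1$ divides $K$, there is an admissible triple for which, with $\Delta:=\max_{\bz\in\cS}\Dp(\bz,\bx^0)>0$,
\begin{align*}
\Dp(\cS,\bx^K)&\ge(1-\varepsilon)(1-\tau\mu)^{K/(d+1)}\Delta,\\
J(\bx^K)-\bar J&\ge\frac{\varepsilon\mu}{8K}(1-\tau\mu)^{K/(d+1)}\Delta .
\end{align*}
\item[(ii)] If $d\ge1$, there is an admissible triple with $\bx^0\notin\cS$ for which
\[
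\Dp(\cS,\bx^K)\ge(1-\varepsilon)\Dp(\cS,\bx^0)\qquad\text{and}\qquad J(\bx^K)-\bar J\ge\tfrac12\big(J(\bx^0)-\bar J\big).
\]
\end{enumerate}
\end{theorem}

For the instance in (i), Theorem~\ref{thm:main} gives $\Dp(\cS,\bx^K)\le(1-\tau\mu)^{(K-1)/(d+1)}\Delta$. The upper and lower bounds therefore differ by a single iteration, and the exponent cannot be improved for the objective values either. Part (ii) shows that, for $d\ge1$, no rate independent of the kernel can keep the constant $\Dp(\cS,\bx^0)$ of \eqref{eq:old}. As is usual for worst-case bounds, the instances depend on the horizon $K$.

\medskip
\paragraph{\textbf{Relation to existing results}}
The closest work is \cite{CDFS}, whose framework we follow. Its proof passes through the Bregman growth condition $J(\bx)-\bar J\ge\kappa\Dp(\cS,\bx)$, with $\kappa=\alpha_\cS(\varphi)\mu$. Linear convergence under this condition was established by Zhang, Dai, Guo and Peng \cite{ZDGP}, and the left side of \eqref{eq:main} is their Lyapunov function; see also \cite{BBCTW,GP}. Gutman and Pe\~na \cite{GP} obtain the factor $1-\kappa/L$ under relative quasi-strong convexity, which asks that $D_F(\bz,\bx)\ge\kappa\Dp(\bz,\bx)$ when $\bz$ is the Bregman projection of $\bx$ onto $\cS$. Gradient domination conditions are used in \cite{BBCTW,OLP}.

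Each of these conditions makes $\Dp(\cS,\bx^k)$ or $J(\bx^k)-\bar J$ contract at every iteration. By Theorem~\ref{thm:sharp}(ii), RRSC implies no such contraction with a factor depending only on $\tau$, $\mu$, $L$ and $d$. Hence Theorem~\ref{thm:main} cannot be obtained by reducing RRSC to one of them. The local analyses of \cite{AIMM,CS} are complementary to ours: they cover boundary limits, with rates that depend on the kernel.

Measuring progress by the growth of a volume under rank-one maps is a familiar idea in rescaling algorithms for linear feasibility \cite{DV}. We are not aware of an earlier use of it for \eqref{eq:BPGM}, where the maps appear only in the analysis.

\section{Applications: Kullback--Leibler regression}\label{sec:KL}
As in \cite[Section 3]{CDFS}, let $\cC=\R^N_{\ge0}$ and
\[
F(\bx)=\sum_{m=1}^M\Big([\bA\bx]_m+b_m-y_m+y_m\log\frac{y_m}{[\bA\bx]_m+b_m}\Big),
\]
where $\by,\mathbf b\in\R^M_{>0}$ and $\bA\in\R_{\ge0}^{M\times N}$ has no zero column. Let $R\colon\R^N\to\R$ be convex and bounded below on $\cC$. We consider the Burg, smoothed Burg and Euclidean kernels
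\[
\varphi_{\rm B}(\bx)=-\sum_n\log x_n,\qquad\varphi_{\rm sB}(\bx)=-\sum_n\log(x_n+\xi),\qquad\varphi_{\ell_2}(\bx)=\tfrac12\|\bx\|^2,
\]
where $\xi>0$. By \cite[Lemma 3.2 and Proposition 3.6]{CDFS}, $J$ is coercive on $\cC$, $\cS$ is compact, and item (3) of Assumption~\ref{ass} holds for each kernel with an explicit $L$. Item (2) holds too: the three kernels have open domains and, up to a constant, the strictly convex function minimized in \eqref{eq:BPGM} majorizes $J$.

Here $F=G(\bA\cdot)$ with $G$ strictly convex, so $d=0$. Theorem~\ref{thm:main}(ii) and Remark~\ref{rem:main}(a) give the following.

\begin{corollary}[Rate for KL regression]\label{cor:KL}
Let $\varphi$ be one of the three kernels and let $\tau\in(0,1/L]$. If $\bar\bx^j\in\cX$ and \eqref{eq:RRSC} holds at $\bx^j$ for $j=1,\dots,k$, with a constant $\mu\le L$, then \eqref{eq:main0} holds.
\end{corollary}

Regions on which \eqref{eq:RRSC} holds are given in \cite[Proposition 3.4]{CDFS}. To measure the gain over \eqref{eq:old}, take $\bz\in\cS$ with a coordinate $z_n>0$, and compare it with the point obtained by setting this coordinate to zero. With $t:=1+z_n/\xi$, we find
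\[
\alpha_\cS(\varphi_{\rm sB})\le\frac{\log t-1+1/t}{t-1-\log t}.
\]
For the same $\tau$ and $\mu$, the iteration bound is thus divided by a factor at least of order $t/\log t$, which is unbounded as $\xi\to0$.

For polyhedral regularizers, such as $0$ or $\lambda\|\cdot\|_1$, one can also decide exactly when the convergence is linear. This settles the entries that \cite[Table 1]{CDFS} leaves blank or conditional, for such $R$. The proof combines Lemma~\ref{lem:iterates} with a standard error bound argument \cite{LT,NNG,ZDGP}. The slowdown of barrier kernels at the boundary is also studied in \cite{AIMM,DMT}.

\begin{proposition}[Linear convergence for polyhedral regularizers]\label{prop:KL}
Let $R$ be a maximum of finitely many affine functions. Run \eqref{eq:BPGM} from any $\bx^0\in\cX$ with one of the three kernels, using either $\tau\in(0,1/L]$ or backtracking.
\begin{enumerate}
\item[(i)] If $\cS$ meets $\inte(\dom\varphi)$, which is always the case for $\varphi_{\rm sB}$ and $\varphi_{\ell_2}$, then the iterates and the objective values converge linearly.
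\item[(ii)] If $\varphi=\varphi_{\rm B}$ and $\cS\cap\R^N_{>0}=\emptyset$, there is $c>0$ such that $J(\bx^k)-\bar J\ge c/(k+1)^2$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Taking $\bz=\bx^k$ in \eqref{eq:descent} shows that the iterates stay in the compact set $\mathcal B:=\{\bx\in\cC\mid J(\bx)\le J(\bx^0)\}$. Fix $\bz\in\cS$ and write $J(\bx)-\bar J=D_F(\bx,\bz)+P(\bx)$, where
\[
P(\bx):=\langle\nabla F(\bz),\bx-\bz\rangle+R(\bx)-R(\bz)
\]
is polyhedral and nonnegative on $\cC$. Since $G$ is strongly convex on $\bA(\mathcal B)$, we have $D_F(\bx,\bz)\ge c_1\|\bA(\bx-\bz)\|^2$ on $\mathcal B$ for some $c_1>0$. Hence $\cS=\{\bx\in\cC\mid\bA\bx=\bA\bz,\ P(\bx)\le0\}$. By Hoffman's theorem \cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Thus $\dist(\bx,\cS)\le c_2(\|\bA(\bx-\bz)\|+P(\bx))$ on $\cC$. As $P$ is bounded on $\mathcal B$, there is $c_3>0$ with
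\begin{equation}\label{eq:QG}
J(\bx)-\bar J\ge c_3\dist(\bx,\cS)^2\qquad\text{for all }\bx\in\mathcal B .
\end{equation}

In case (i), Lemma~\ref{lem:iterates} shows that $\bx^k$ and $\bar\bx^k$ converge to a point near which $\varphi$ is $C^2$ and strongly convex. By \eqref{eq:QG}, $J(\bx^k)-\bar J\ge\kappa\Dp(\cS,\bx^k)$ for some $\kappa>0$ and all large $k$. Then \eqref{eq:descent} gives the linear decay of $\Dp(\cS,\bx^k)$ and of $J(\bx^k)-\bar J$. The iterates are handled as in Remark~\ref{rem:main}(c).

In case (ii), since $\cS$ is convex, some coordinate $n$ vanishes on all of $\cS$. The iterates are interior to $\cC$, so $\bs^{k+1}\in\partial R(\bx^{k+1})$. Therefore, with $\tau_k$ the step-size used at iteration $k$,
\[
\frac1{x^{k+1}_n}-\frac1{x^k_n}=\tau_k\big[\nabla F(\bx^k)+\bs^{k+1}\big]_n
\]
is bounded. It follows that $\dist(\bx^k,\cS)\ge x_n^k\ge c_4/(k+1)$ for some $c_4>0$, and \eqref{eq:QG} concludes the proof.
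\end{proof}

In particular, whether Burg's entropy eventually gives a linear rate depends on $\cS$ alone, and not on the starting point.

\section{Conclusions}
Under Restricted Relative Strong Convexity, the worst-case factor of BPGM over all kernels is $(1-\tau\mu)^{1/(d+1)}$, where $d$ is the effective dimension of the solution set. Symmetry of the divergence improves our bound but is not required. When $d=0$, as in KL regression, the guarantee is the same as under global relative strong convexity. We leave two questions open. One is whether the factor in Theorem~\ref{thm:main} is optimal for a prescribed $\alpha>0$. The other is whether a single instance can attain the factor $(1-\tau\mu)^{1/(d+1)}$ asymptotically when $d\ge1$.

\appendix
\section{Proofs of Section~\ref{sec:BPGM}}\label{app}

\subsection{Proof of Lemma~\ref{lem:iterates}}\label{app:iterates}
Fix $\bz\in\cS\cap\inte(\dom\varphi)$. By \eqref{eq:descent}, $\Dp(\bz,\bx^k)$ is nonincreasing and $\sum_k(J(\bx^k)-\bar J)<\infty$. Choose a closed ball of radius $r>0$ centered at $\bz$ and contained in $\inte(\dom\varphi)$. For $\|\mathbf v\|\le r$,
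\[
0\le\Dp(\bz+\mathbf v,\bx^k)=\Dp(\bz,\bx^k)+\varphi(\bz+\mathbf v)-\varphi(\bz)-\langle\nabla\varphi(\bx^k),\mathbf v\rangle .
\]
Hence $U:=\sup_k\|\nabla\varphi(\bx^k)\|$ is finite.

Suppose first that $(\bx^k)$ is bounded. Every cluster point belongs to $\cS$, and also to $\inte(\dom\varphi)$ because $U<\infty$. Let $\bx^\infty$ be one of them. The sequence $\Dp(\bx^\infty,\bx^k)$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Any cluster point $\bx'$ then satisfies $\Dp(\bx^\infty,\bx')=0$, that is $\bx'=\bx^\infty$. It remains to prove that $(\bx^k)$ is bounded in each of the three cases.

(a) The closed convex function $J+\iota_\cC$ has a nonempty bounded set of minimizers, so all its sublevel sets are bounded \cite[Corollary 8.7.1]{Roc}.

(b) We have $\Dp(\bz,\bx^k)=\varphi(\bz)+\varphi^*(\nabla\varphi(\bx^k))-\langle\nabla\varphi(\bx^k),\bz\rangle$, so $\varphi^*(\nabla\varphi(\bx^k))$ is bounded above. By lower semicontinuity, the closure of $\{\nabla\varphi(\bx^k)\}_k$ is a compact subset of $\dom\varphi^*=\inte(\dom\varphi^*)$. Its image under $(\nabla\varphi)^{-1}$ is compact and contains the iterates.

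(c) Suppose that, along a subsequence, $\|\bx^k\|\to\infty$ and $\be^k:=(\bx^k-\bz)/\|\bx^k-\bz\|\to\be$. Fix $\lambda>0$. For large $k$, the point $\bz+\lambda\be^k$ lies on the segment $[\bz,\bx^k]\subseteq\cX$. By convexity,
\[
J(\bz+\lambda\be^k)\le J(\bx^k)\qquad\text{and}\qquad\langle\nabla\varphi(\bz+\lambda\be^k),\be^k\rangle\le\langle\nabla\varphi(\bx^k),\be^k\rangle\le U .
\]
In the limit, the ray $\bz+\R_{\ge0}\be$ lies in $\cS\cap\overline{\dom\varphi}$. It then lies in $\inte(\dom\varphi)$, because $\bz$ does. The derivative of $f(\lambda):=\varphi(\bz+\lambda\be)$ increases strictly to a limit $c\le U$, and $f(\lambda)/\lambda\to c$. As $\lambda\to\infty$,
\[
\frac{\Dp(\bz,\bz+\lambda\be)}\lambda=\frac{f(0)-f(\lambda)}\lambda+f'(\lambda)\to0,\qquad\frac{\Dp(\bz+\lambda\be,\bz)}\lambda\to c-f'(0)>0 .
\]
This forces $\alpha_\cS(\varphi)=0$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
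Put $n:=d+1$ and $\rho:=1-\tau\mu\in(0,1)$. We construct instances in which $\Dp(\cdot,\bx^k)$ is almost affine on the simplex $\cS$, and in which each iteration makes substantial progress at only one vertex, namely $\bar\bx^k$.

\begin{lemma}\label{lem:model}
Let $\zeta>0$, $u^0\in(0,1]^n$ and $1\le i_0\le\dots\le i_{K-1}\le n$. Define
\begin{equation}\label{eq:model}
u^{k+1}_j:=\begin{cases}\rho u^k_j-\tau\mu\zeta&\text{if }j=i_k,\\ u_j^k-\tau\mu\zeta&\text{if }j\ne i_k,\end{cases}\qquad\qquad\omega_k:=\frac\zeta2\big(1+\rho^{2k}\big),
\end{equation}
and suppose that $u^k\in(0,1]^n$ for all $k\le K$. For every $\delta>0$, there is an admissible triple such that
\[
\big|\Dp(\bz,\bx^k)-\langle u^k,p\rangle-\omega_k\big|\le\delta\qquad\text{and}\qquad\big|J(\bx^k)-\bar J-\mu\omega_k\big|\le\delta
\]
for all $k\le K$ and all $\bz\in\cS$, where $p$ is the vector of barycentric coordinates of $\bz$.
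\end{lemma}

\begin{proof}
The construction has parameters $(\nu,\gamma)$, $\Lambda$ and $m\ge1$, chosen in this order. The letter $C$ denotes constants that do not depend on $m$ or on the point considered.

\smallskip
\emph{Step 1: a perturbed recursion.} For $\nu\in(\mu,L)$ and $\gamma\in(0,1)$, set $s_k:=(1-\tau\nu)^k$, $\hat u^0:=u^0$ and
\begin{equation}\label{eq:uhat}
\hat u_j^{k+1}:=\hat u_j^k-\tau\nu\big(\gamma_j^k\hat u_j^k+\zeta\big),\qquad\text{where }\gamma^k_{i_k}:=1\text{ and }\gamma_j^k:=\gamma\text{ for }j\ne i_k .
\end{equation}
As $(\nu,\gamma)\to(\mu,0)$, we have $(\hat u^k,s_k)\to(u^k,\rho^k)$. We may therefore fix $(\nu,\gamma)$, as close to $(\mu,0)$ as needed, with $\hat u^k\in(0,1]^n$ for all $k\le K$. It is then enough to construct admissible triples, indexed by large $m$, such that as $m\to\infty$, uniformly in $\bz\in\cS$,
\begin{equation}\label{eq:limits}
\Dp(\bz,\bx^k)\to\langle\hat u^k,p\rangle+\frac\zeta2(1+s_k^2),\qquad J(\bx^k)-\bar J\to\frac{\nu\zeta}2(1+s_k^2).
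\end{equation}

\smallskip
\emph{Step 2: the construction.} Let $H:=\{w\in\R^n\mid\sum_jw_j=1\}$, and let $\Sigma:=H\cap\R^n_{\ge0}$ be the simplex with vertices $e_1,\dots,e_n$. Identify $\R^{d+2}$ isometrically with $H\times\R^2$, and write $\bx=(w,\sigma)$ with $\sigma=(t,s)$. Put $\sigma^k:=(1,s_k)$.

Since $s_k$ is strictly decreasing and $i_k$ is nondecreasing, there are real numbers $c_1,\dots,c_{n-1}$ such that, for $k<K$, we have $s_k>c_l$ if $i_k\le l$ and $s_k<c_l$ if $i_k>l$. At $\sigma=\sigma^k$, the linear form $\sum_{l<j}(c_lt-s)$ is then largest for $j=i_k$ and for no other $j$. Subtracting from these $n$ forms their average, we get linear forms $\beta_1,\dots,\beta_n$ on $\R^2$ with the same property and with zero sum. Choose $c>0$ and disjoint closed discs $U_k\subset\{t\ge1/2\}$, centered at $\sigma^k$ for $k<K$, such that
\begin{equation}\label{eq:beta}
\beta_{i_k}-\beta_j\ge c\quad\text{on }U_k,\qquad\text{for all }j\ne i_k .
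\end{equation}
For each $j$, choose a smooth function $\chi_j\colon\R^2\to[0,1-\gamma]$ that is supported in the interiors of the discs $U_k$ with $i_k\ne j$ and equals $1-\gamma$ at their centers. Given $\Lambda>0$, define
\[
v_j:=\frac tn+\Lambda\beta_j(\sigma)-w_j,\qquad j=1,\dots,n .
\]
Then $t=1+\sum_jv_j$, so $(v,s)$ is a system of affine coordinates on $H\times\R^2$. At a point $(p,0)$ we have $v=-p$.

Fix $\kappa\in(0,L/\nu-1)$, and define $g\colon\R\to\R$ by $g(0)=0$ and
\[
g'(u)=\max\big\{0,\min\{u,\,2-\kappa(u-2)\}\big\}.
\]
The function $g$ is bounded and $0\le g(u)\le u_+^2/2$. Its derivative has compact support, takes values in $[0,2]$ and equals $u$ on $[0,2]$. Outside three points, $-\kappa\le g''\le1$. Finally, let
\[
\Psi(\bx):=\frac m2\sum_j(v_j)_+^2+\frac\zeta2\|\sigma\|^2,\qquad E(\bx):=\frac1m\sum_j\chi_j(\sigma)g(mv_j),
\]
\[
\varphi(\bx):=\Psi(\bx)+\frac{\|w\|^2}{2m},\qquad F(\bx):=\nu\Big(\Psi(\bx)-E(\bx)+\frac{\dist(w,\Sigma)^2}{2m}\Big).
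\]
Both functions are $C^1$, and $\varphi$ is strongly convex with a Lipschitz gradient. Since $\Psi-E\ge\zeta\|\sigma\|^2/2$ and $F=0$ on $\Sigma\times\{0\}$, we have $\bar J=0$ and $\cS=\Sigma\times\{0\}$. As $\nabla F$ vanishes on $\cS$, the function $F$ is constant along any direction in $\ker\Pi$. Since $\cS$ is bounded, $\ker\Pi=\{0\}$, and the effective dimension is $d$.

\smallskip
\emph{Step 3: convexity and relative smoothness.} Outside finitely many hyperplanes, $\Psi$ and $E$ are $C^2$. Consider a direction along which $v$ and $\sigma$ have derivatives $\dot v$ and $\dot\sigma$. With sums taken over $\{j\mid v_j>0\}$, the second derivatives in this direction are
\begin{align*}
\Psi''&=m\sum\dot v_j^2+\zeta\|\dot\sigma\|^2,\\
E''&=m\sum\chi_j\,g''(mv_j)\dot v_j^2+2\sum g'(mv_j)\dot v_j\langle\nabla\chi_j,\dot\sigma\rangle+\frac1m\sum g(mv_j)\langle\nabla^2\chi_j\,\dot\sigma,\dot\sigma\rangle .
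\end{align*}
The first term of $E''$ lies between $-\kappa\Psi''$ and $(1-\gamma)\Psi''$. The other two are at most $Cm^{-1/2}\Psi''$ in absolute value. For large $m$, therefore, $-(L/\nu-1)\Psi''\le E''\le\Psi''$. It follows that the $C^1$ functions $\Psi-E$ and $(L-\nu)\Psi+\nu E$ are convex on every line not contained in one of the hyperplanes, and hence convex by continuity. The functions
\[
\dist(w,\Sigma)^2\qquad\text{and}\qquad\|w\|^2-\dist(w,\Sigma)^2=\max_{p\in\Sigma}\big(2\langle w,p\rangle-\|p\|^2\big)
\]
are convex too. Thus $F$ and $L\varphi-F$ are convex. This gives item (3) of Assumption~\ref{ass}, and items (1) and (2) are clear.

\smallskip
\emph{Step 4: RRSC.} Let $\bx=(w,\sigma)$. Then $\bar\bx=(p,0)$, where $p$ is the projection of $w$ onto $\Sigma$, and $\nabla\Psi(\bar\bx)=\nabla F(\bar\bx)=0$. Set
\begin{align*}
A&:=\langle\nabla\Psi(\bx),\bx-\bar\bx\rangle=m\sum_j(v_j)_+(v_j+p_j)+\zeta\|\sigma\|^2,\\
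B&:=\langle\nabla E(\bx),\bx-\bar\bx\rangle=\sum_j\chi_j(\sigma)g'(mv_j)(v_j+p_j)+\frac1m\sum_jg(mv_j)\langle\nabla\chi_j(\sigma),\sigma\rangle .
\end{align*}
The left side of \eqref{eq:RRSC} is $\nu(A-B+\|w-p\|^2/m)$, and its right side is $\mu(A+\|w-p\|^2/m)$. It is therefore enough to show that
\begin{equation}\label{eq:AB}
B\le(1-\mu/\nu)A .
\end{equation}
Since $g$, $ug'(u)$ and $\langle\nabla\chi_j(\sigma),\sigma\rangle$ are bounded, and since $m\ge1$,
\[
B\le2\sum_j\chi_j(\sigma)p_j+\frac Cm,\qquad A\ge\sum_j(v_j)_+^2+\zeta\Big(1+\sum_jv_j\Big)^2 .
\]
In particular $B\le3$ for large $m$. The lower bound on $A$ is a coercive function of $v$ that involves neither $\Lambda$ nor $m$. Hence there is $r>0$, independent of $\Lambda$ and $m$, such that $(1-\mu/\nu)A\ge3$ whenever $\|v\|_\infty\ge r$. Inequality \eqref{eq:AB} holds in that case. It also holds if $\sigma$ lies in none of the discs, since then $B=0$.

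We now fix $\Lambda:=(1+2r)/c$ and consider the remaining case, where $\|v\|_\infty<r$ and $\sigma\in U_k$ for some $k$. By \eqref{eq:beta}, for $j\ne i_k$,
\[
w_{i_k}-w_j=\Lambda(\beta_{i_k}-\beta_j)(\sigma)-v_{i_k}+v_j\ge1 .
\]
This says that $\langle w-e_{i_k},e_j-e_{i_k}\rangle\le0$ for all $j$, so $p=e_{i_k}$. As $\chi_{i_k}$ vanishes on $U_k$, we get $B\le C/m$. On the other hand, $A\ge\zeta t^2\ge\zeta/4$. Thus \eqref{eq:AB} holds everywhere once $m$ is large.

\smallskip
\emph{Step 5: the iterates.} Write $u:=mv$, and let $\bx^0$ be the point with $(u,s)=(u^0,1)$. Here \eqref{eq:BPGM} reads
\begin{equation}\label{eq:dual}
\mathrm d\varphi(\bx^{k+1})=\mathrm d\varphi(\bx^k)-\tau\,\mathrm dF(\bx^k).
\end{equation}
This is an identity between differentials, so it may be written in the coordinates $(v,s)$. For $(u,s)$ in a compact subset of $(0,2)^n\times\R$, we have $t=1+\mathcal O(1/m)$, and $w$ is bounded independently of $m$. Uniformly on such a set,
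\begin{align*}
\partial_{v_j}\varphi&=u_j+\zeta+\mathcal O(1/m),&\partial_s\varphi&=\zeta s+\mathcal O(1/m),\\
\partial_{v_j}F&=\nu\big((1-\chi_j(1,s))u_j+\zeta\big)+\mathcal O(1/m),&\partial_sF&=\nu\zeta s+\mathcal O(1/m).
\end{align*}
On $\{u>0\}$ the kernel is quadratic. There, $(u,s)\mapsto(\partial_v\varphi,\partial_s\varphi)$ is the restriction of an affine map $\Phi_m$, and $\Phi_m$ converges to the invertible affine map $(u,s)\mapsto(u+\zeta\mathbf 1,\zeta s)$.

We claim that the coordinates $(u,s)$ of $\bx^k$ converge to $(\hat u^k,s_k)$ for each $k\le K$. This is true for $k=0$. Suppose that it is true for some $k<K$. Since $1-\chi_j(\sigma^k)=\gamma_j^k$, it follows from \eqref{eq:uhat} that the right side of \eqref{eq:dual} converges to $(\hat u^{k+1}+\zeta\mathbf1,\zeta s_{k+1})$. Its preimage under $\Phi_m$ converges to $(\hat u^{k+1},s_{k+1})$, and so lies in $\{u>0\}$ for large $m$. This preimage then solves \eqref{eq:dual}, and it is $\bx^{k+1}$ because $\mathrm d\varphi$ is injective. The claim follows.

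Finally, if $\bz=(p,0)\in\cS$ and $\bx$ has $u>0$, then
\[
\Dp(\bz,\bx)=\langle u,p\rangle+\frac\zeta2\|\sigma\|^2+\frac{\|u\|^2+\|w-p\|^2}{2m}.
\]
Moreover $F(\bx)=\nu\zeta\|\sigma\|^2/2+\mathcal O(1/m)$ when $(u,s)$ is bounded. Together with the claim, this proves \eqref{eq:limits}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Write $K=nQ$. Apply Lemma~\ref{lem:model} with $u^0:=\mathbf1$, $i_k:=1+\lfloor k/Q\rfloor$ and $\zeta:=\varepsilon\rho^Q/(3K)$. Each index is selected $Q$ times, so \eqref{eq:model} gives, for all $j$ and all $k\le K$,
\[
1\ge u_j^k\ge\rho^Q-K\tau\mu\zeta\ge(1-\varepsilon/3)\rho^Q .
\]
We also have $\omega_0=\zeta\le\varepsilon/3$ and $\omega_K\ge\zeta/2$. The lemma yields
\[
1-\delta\le\Delta\le1+\frac\varepsilon3+\delta,\qquad\Dp(\cS,\bx^K)\ge\Big(1-\frac\varepsilon3\Big)\rho^Q-\delta,\qquad J(\bx^K)-\bar J\ge\frac{\varepsilon\mu\rho^Q}{6K}-\delta .
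\]
Since $1-\varepsilon/3>(1-\varepsilon)(1+\varepsilon/3)$ and $6(1+\varepsilon/3)<8$, both claims hold for small $\delta$.

(ii) Take $i_k:=1$ for all $k$, and $u^0:=(1,\eta,\dots,\eta)$ with $\eta:=\rho^K/2$. As $\zeta\to0$, we have $u^k\to(\rho^k,\eta,\dots,\eta)$ and $\omega_k\to0$. Since $n\ge2$, we can fix $\zeta>0$ so small that every $u^k$ is positive and
\[
\min_ju_j^K+\omega_K>(1-\varepsilon)\Big(\min_ju_j^0+\omega_0\Big).
\]
Moreover $\omega_K>\omega_0/2>0$. Lemma~\ref{lem:model}, with $\delta$ small enough, gives both inequalities and $J(\bx^0)>\bar J$.
\end{proof}

\end{document}
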